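# The limits of estimating the fraction of variance explained across a population of neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of neural responses are usually judged by a noise-corrected fraction of variance explained, averaged over many neurons. The correction fails for noisy neurons, and it has not been known how far a large population can compensate. We answer this question for $K$ independent neurons with Gaussian, stimulus-independent variability, given fixed model predictions, $m$ stimuli, $n$ repeats and signal-to-noise ratios of at least $s$. In the low-signal range $mns\le\sqrt{(m+\log K)\log K}$, one index governs the problem:

$$\Phi=\frac{\sqrt{mns}\,(\log K)^{3/4}}{(m+\log K)^{1/4}}.$$

Up to constant factors, the smallest worst-case error is $e^{-\Theta(\Phi)}$ for the population mean and $1/(1+\Phi)$ for the population distribution in Wasserstein distance. Both rates can be reached without knowing $s$ or the noise variances. For fixed $m,n,s$ and $K\to\infty$, we determine the error for the mean up to a power of $\log K$. It is $\exp(-\sqrt{mns\log K})$ if the variances are known and $\exp(-\sqrt{(2/\pi)\,mns\log K})$ if each neuron has its own unknown variance. In this limit, not knowing the variances costs a factor of $\pi/2$ in trials.

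## Author summary

A modern recording may contain tens of thousands of neurons, many of them too noisy to test a model on their own. Discarding those neurons changes the population under study, while keeping them introduces errors that averaging does not remove. Under the standard Gaussian noise model, we show that the average quality of fit can be recovered from neurons too weak to show significant tuning individually. We also show that additional neurons help only slowly in the worst case, whatever method is used. The spread of fit quality across neurons is much harder to recover than its average.

## Introduction

Trial-to-trial variability lowers the correlation between a model and a neuron, and many corrections have been proposed [1–4]. Pospisil and Bair [4] compared them as estimators of $r^2_{\mathrm{ER}}$, the squared correlation between the model and the expected response. They introduced an estimator, $\hat r^2_{\mathrm{ER}}$, and proved that it is consistent as the number of stimuli grows.

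The number that a study reports, however, is usually an average over a population [5]. Pospisil and Bair found that a substantial fraction of the roughly 40,000 neurons in one imaging data set lacked reliable tuning. They observed that such neurons might still support inference about the population mean, but that the bias of their estimator would survive averaging. They also warned that differences in signal-to-noise ratio (SNR) confound the spread of fit quality across neurons. They left open whether these difficulties belong to the estimator or to the data.

Here we determine what the data allow in their Gaussian model. We construct estimators of the mean and the distribution of $r^2_{\mathrm{ER}}$, and prove corresponding lower bounds for all estimators, including hierarchical Bayesian methods and methods that discard neurons. Our approach builds on the theory of functional estimation [6–10] (see Discussion, "Relationship to prior methods").

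## Results

We begin by stating the problem and constructing a single-neuron score whose bias is known exactly. We then give the accuracy attainable for the population mean, first for general designs and then with sharp constants for a fixed design. The population distribution comes last. All proofs are in Methods.

### The population problem

Neuron $k$ responds to repeat $j$ of stimulus $i$ with $Y_{kij}\sim N(\mu_{ki},\sigma_k^2)$, independently over all indices. There are $K\ge3$ neurons, $m\ge3$ stimuli and $n\ge2$ repeats. If the variances are known, $n=1$ is also allowed. The predictions $\nu_{ki}$ are fixed and not constant in $i$. As in [4], the value of $r^2_{\mathrm{ER}}$ and the SNR of neuron $k$ are

$$\rho_k=\frac{\big(\sum_i(\nu_{ki}-\bar\nu_k)(\mu_{ki}-\bar\mu_k)\big)^2}{\sum_i(\nu_{ki}-\bar\nu_k)^2\sum_i(\mu_{ki}-\bar\mu_k)^2},\qquad \mathrm{SNR}_k=\frac{\sum_i(\mu_{ki}-\bar\mu_k)^2}{m\sigma_k^2}.$$

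Our targets are the mean $\bar\rho=K^{-1}\sum_k\rho_k$ and the empirical distribution $\Pi$ of the $\rho_k$. Their minimax errors are

$$R=\inf_{\hat\rho}\sup\sqrt{\mathrm E(\hat\rho-\bar\rho)^2},\qquad R_{\mathrm{dist}}=\inf_{\hat\Pi}\sup \mathrm E\,W_1(\hat\Pi,\Pi).$$

The suprema run over all populations with $\mathrm{SNR}_k\ge s>0$ for every $k$. We call $s$ the floor. The Wasserstein distance $W_1$ is the area between two cumulative distribution functions. We write

$$L=\log K,\qquad \lambda=mns,\qquad \Lambda=\sqrt{L(m+L)},\qquad \Phi=L\sqrt{\lambda/\Lambda}.$$

For orientation, $\Lambda$ is the order of $mn\,\mathrm{SNR}$ that a neuron needs to pass a chi-squared test for tuning after correction for $K$ comparisons.

The two obvious estimators do not solve the problem. Averaging $\hat r^2_{\mathrm{ER}}$ fails because it has no finite mean (see Methods, "Assumptions and terminology"). Summing its numerators and denominators before dividing estimates a different quantity, in which each neuron is weighted by its signal variance.

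### A score whose bias is known exactly

For one neuron, let $\hat r^2$ be the ordinary squared correlation between predictions and trial-averaged responses. Let $SS_b=n\sum_i(\bar Y_{i\cdot}-\bar Y_{\cdot\cdot})^2$ and $SS_w=\sum_{i,j}(Y_{ij}-\bar Y_{i\cdot})^2$. Put $a=(m-1)/2$ and $b=m(n-1)/2$. For $0\le z<1$, define

$$g_z=(1-z)^{-a}\Big(1-\frac z{1-z}\frac{SS_b}{SS_w}\Big)_+^{b-1},$$

$$A_z=\hat r^2-\Big(\hat r^2-\frac12\Big)g_z+\Big(a\hat r^2-\frac12\Big)\int_0^z\frac{g_y}{1-y}\,dy .$$

If $\sigma^2$ is known, replace the last factor of $g_z$ by $\exp\big(-\frac z{1-z}\frac{SS_b}{2\sigma^2}\big)$. In both cases,

$$\mathrm E[A_z]=\rho-\big(\rho-\tfrac12\big)e^{-zx},\qquad x=\tfrac12mn\,\mathrm{SNR}.\tag{1}$$

Thus the bias is an exponential in the unknown SNR, with a decay rate that we choose. Combining several rates makes the exponentials nearly cancel at every SNR above the floor. This raises the variance of each neuron's score, and averaging over the population then reduces it.

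### Accuracy of the population mean

Let $x_0=\lambda/2$, $D=\lceil L/9\rceil$ and $h=1/\big(2\sqrt{D(m+D)}\big)$. With $\mathcal T_D$ the Chebyshev polynomial, define weights $w_j$ and an estimator by

$$P(y)=\frac{\mathcal T_D(2e^{hx_0}y-1)}{\mathcal T_D(2e^{hx_0}-1)}=\sum_{j=0}^Dw_jy^j,\qquad \hat\rho=\frac1K\sum_{k=1}^K\sum_{j=0}^Dw_jA^{(k)}_{jh}.\tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\lambda\le\Lambda$, with known or unknown variances,*

$$\frac{1-1/K}{2}\,e^{-C\Phi}\ \le\ R\ \le\ e^{-\Phi/6}+88K^{-1/4}\ \le\ 89\,e^{-\Phi/6}.$$

*The estimator in Eq 2 attains the upper bound. A version that does not use $s$ has root mean squared error at most $Ce^{-\Phi/9}$.*

In this range, consistent estimation is therefore possible exactly when $\Phi\to\infty$. For $m\ge\log K$, the condition is

$$s\gg\frac1{n\sqrt m\,(\log K)^{3/2}}.$$

An $F$-test needs an SNR of order at least $1/(n\sqrt m)$ to detect tuning in one neuron. A population lowers the usable SNR by a further factor of $(\log K)^{3/2}$, and no more. If $\Phi\to0$ as $K\to\infty$, then $R\to1/2$, which is the error of reporting $1/2$ without looking at the data.

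### The cost of unknown trial-to-trial variability

For a fixed design, the constant in the exponent can be found exactly.

**Theorem 2.** *Fix $m$, $n$ and $s>0$. As $K\to\infty$,*

$$\log\frac1R=\begin{cases}\sqrt{mns\log K}+O(\log\log K)&\text{if the }\sigma_k\text{ are known},\\[4pt]\sqrt{\dfrac2\pi\,mns\log K}+O(\log\log K)&\text{if the }\sigma_k\text{ are unknown}.\end{cases}$$

*The implied constants depend on $m$, $n$ and $s$.*

The error thus decreases more slowly than every power of $K$. With unknown variances, reaching a small error $\varepsilon$ takes

$$K=\exp\Big((1+o(1))\frac{\pi}{2mns}\log^2\frac1\varepsilon\Big)$$

neurons. To leading order, halving the number of trials requires squaring the number of neurons.

The factor $2/\pi$ is the same for every fixed $n\ge2$. It has a geometric origin. With known variance, Eq 1 extends to complex $z$ in the disk with diameter $[0,1]$. With unknown variance, our scores cover only the diameter, and the lower bound shows that no other statistic recovers the loss.

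### Accuracy of the population distribution

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $\lambda\le\Lambda$, with known or unknown variances,*

$$\frac1{C(1+\Phi)}\le R_{\mathrm{dist}}\le\frac C{1+\Phi}.$$

*Moreover, one estimator, which uses no floor, satisfies the following for every population with nonzero SNRs:*

$$\mathrm E\,W_1(\hat\Pi,\Pi)\le\frac CK\sum_{k=1}^K\frac1{1+\Phi_k},\qquad \Phi_k=L\sqrt{\min(1,\ mn\,\mathrm{SNR}_k/\Lambda)}.\tag{3}$$

The mean and the distribution become estimable at the same threshold, but their errors then separate. An error of $\varepsilon$ requires $\Phi$ of order $\log(1/\varepsilon)$ for the mean and of order $1/\varepsilon$ for the distribution.

### Confidence intervals and departures from the assumptions

Under the conditions of Theorem 1, the interval $\hat\rho\pm\big(e^{-\Phi/6}+88K^{-1/4}/\sqrt\alpha\big)$ contains $\bar\rho$ with probability at least $1-\alpha$. If a fraction $q$ of the neurons falls below the assumed floor, it suffices to add $q/2$ to this half-width and to the error bound for Eq 2.

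The upper bounds also tolerate noise correlations. Suppose the noise is jointly Gaussian across neurons and independent across trials. Suppose also that its correlation matrix $\Sigma$ has largest eigenvalue at most a known $\kappa\le K/3$. Then all upper bounds hold with the effective population size $K/\kappa$ in place of $K$, the averages still running over all neurons.

## Discussion

### Summary

In the Gaussian model, the bias that survives averaging at low SNR can be made exponentially small in $\Phi$, and no method achieves a faster order of decay in worst-case error. The index also informs design. When $m\ge\log K$, $\Phi^2$ is of order $sn\sqrt m\,(\log K)^{3/2}$. Repeats count linearly, stimuli count through a square root, and neurons count through a power of their logarithm.

### Relationship to prior methods

Earlier corrections [1–4], and the analysis of noise ceilings by Maier et al. [5], concern particular estimators applied to each unit. They do not give limits over all estimators for a population.

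Pairing polynomial approximation with moment-matching priors is an established strategy [6, 7]. The closest precedent for Theorem 1 is the work of Wu and Yang [8] on the support size of a discrete distribution, from which we take the use of Chebyshev weights. Their risk has a similar square-root exponent, with different constants in the upper and lower bounds. Polyanskiy and Wu [9] characterize a broad class of such risks by a modulus of continuity, which they evaluate in examples by complex analysis. Tian, Kong and Valiant [10] recover a population of binomial parameters in Wasserstein distance from its moments, and Theorem 3 uses that idea. Rates of the form $\exp(-c\sqrt{\log K})$ and oscillating perturbations are familiar in deconvolution with known Gaussian noise [11].

The new ingredients here are the scores in Eq 1 with their uniform variance bound, and the two constructions that meet at $2/\pi$.

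### Further work

Our bounds are worst-case, and the difficult populations are those in which fit quality varies with SNR. The constants in Theorems 1 and 3 are not optimized, and we have not tested the estimators on recordings. Theorem 2 is a limit at fixed design and may require very large $K$ when $mn$ is large. We do not determine its constant for growing designs. Non-Gaussian noise and predictions fitted to the same responses are also outside our results.

## Materials and methods

### Assumptions and terminology

For one neuron, rotate the vector $\sqrt n(\bar Y_{i\cdot}-\bar Y_{\cdot\cdot})/\sigma$ so that the first axis lies along the centered predictions. This gives $X\sim N(\delta,I_{m-1})$ with $|\delta|^2/2=x$. Write $x_1=\delta_1^2/2=\rho x$ and $x_2=x-x_1$, and set

$$T_1=X_1^2/2,\qquad T_2=(|X|^2-X_1^2)/2,\qquad T_0=SS_w/(2\sigma^2).$$

We use the Poisson representation of the non-central chi-squared distribution. Let $N_1,N_2$ be independent Poisson variables with means $x_1,x_2$, and let $N=N_1+N_2$. Given these, $T_1,T_2,T_0$ are independent unit-scale gamma variables with shapes $a_1+N_1$, $a_2+N_2$ and $b$, where $a_1=1/2$ and $a_2=(m-2)/2$. In this notation,

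$$\hat r^2=\frac{T_1}{T_1+T_2},\qquad \hat r^2_{\mathrm{ER}}=\frac{T_1-a_1T_0/b}{T_1+T_2-aT_0/b},\tag{4}$$

with $T_0/b$ replaced by 1 if the variance is known. Given $T_0,T_1$ with $T_1<a_1T_0/b$, the second numerator is a nonzero constant, and its denominator has a positive continuous density at zero. Hence $\mathrm E|\hat r^2_{\mathrm{ER}}|=\infty$.

We write $(u)_j=u(u+1)\cdots(u+j-1)$. Constants $C$ may change between lines. They are absolute except in the proof of Theorem 2, where they may depend on $m,n,s$.

### Mean and variance of the scores

For $t_i=1-z_i\in(0,1]$, let $Z=z_1T_1/t_1+z_2T_2/t_2$ and

$$g_{z_1,z_2}=t_1^{-a_1}t_2^{-a_2}(1-Z/T_0)_+^{b-1}.$$

This statistic does not involve $\sigma$, and $g_{z,z}=g_z$. With known variance, the last factor is replaced by $e^{-Z}$.

**Lemma 1.** *We have $\mathrm E[g_{z_1,z_2}\mid N_1,N_2]=t_1^{N_1}t_2^{N_2}$, and hence $\mathrm Eg_{z_1,z_2}=e^{-z_1x_1-z_2x_2}$. If $z_1,z_2\le z\le1/2$, then*

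$$\mathrm E[g_{z_1,z_2}^2\mid N_1,N_2]\le\frac{1+z}{1-z}\,e^{3az^2}\,t_1^{N_1}t_2^{N_2}.$$

*Proof.* For fixed $Z$, we use an identity classical in reliability estimation [12]:

$$\mathrm E(1-Z/T_0)_+^{b-1}=\int_Z^\infty\frac{(y-Z)^{b-1}e^{-y}}{\Gamma(b)}\,dy=e^{-Z}.$$

The gamma Laplace transform now gives the mean. The same shift of variable gives

$$\mathrm E(1-Z/T_0)_+^{2b-2}=e^{-Z}\,\mathrm E(1+Z/T_0)^{1-b}=\mathrm Ee^{-Z(1+\Xi)},$$

where $\Xi$ is the ratio of independent gamma variables of shapes $b-1$ and $b$. With known variance, take $\Xi=1$. Therefore

$$\mathrm E[g^2\mid N_1,N_2]=\mathrm E\prod_{i=1}^2t_i^{N_i-a_i}(1+z_i\Xi)^{-a_i-N_i}\le t_1^{N_1}t_2^{N_2}(1-z^2)^{-a}\,\mathrm E\,\Xi^{-p}.$$

Here $p=\sum_ia_iz_i/(1+z_i)\le az/(1+z)$, and we used the weighted arithmetic-geometric mean inequality $1+z_i\Xi\ge(1+z_i)\Xi^{z_i/(1+z_i)}$.

With unknown variance, $b\ge a+\frac12$ and $a\ge1$, so $b-1\ge a/2$ and $p/b\le1/3$. Thus

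$$\mathrm E\,\Xi^{-p}=\frac{\Gamma(b-1-p)\Gamma(b+p)}{\Gamma(b-1)\Gamma(b)}=\frac{b-1}{b-1-p}\prod_{j\ge0}\Big(1-\frac{p^2}{(b+j)^2}\Big)^{-1}\le\frac{1+z}{1-z}e^{9az^2/8},$$

using $\sum_j(b+j)^{-2}\le1/a$. Finally, $(1-z^2)^{-a}\le e^{4az^2/3}$. ∎

**Lemma 2.** *Eq 1 holds. For $z\le1/2$, the standard deviation of $A_z$ is at most $11e^{mz^2}$.*

*Proof.* Given $N$, the variable $N_1$ is binomial with success probability $\rho$. Given $N_1,N_2$, the variable $\hat r^2$ is beta distributed and independent of $(T_1+T_2,T_0)$, whose law depends only on $N$. So, given $N$, $\hat r^2$ is independent of the family $(g_y)$ and has mean $u=(\frac12+\rho N)/(a+N)$. For $N\ge1$ and $t=1-z$,

$$\mathrm E[A_z\mid N]=\frac{t^N}2+\Big(u+\frac{au-1/2}N\Big)(1-t^N)=\frac{t^N}2+\rho(1-t^N).$$

The final expression also holds for $N=0$, when $au=1/2$. Averaging over $N$ gives Eq 1.

The beta second moment gives $\mathrm E[a^2\hat r^4\mid N]\le(N+1)^2$. By Lemma 1 and Minkowski's inequality, the conditional $L^2$ norm of $A_z-\frac12$ is at most

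$$e^{3az^2/2}\Big[\frac{1+\sqrt3}2+2\sqrt3\Big(N+\frac32\Big)\min\Big(\frac12,\frac2N\Big)\Big]\le11e^{mz^2}.\qquad∎$$

### Upper bound in Theorem 1

**Bias.** Since $P(1)=1$, each neuron's bias in Eq 2 is $-(\rho-\frac12)P(e^{-hx})$. For $x\ge x_0$, its magnitude is at most

$$\frac1{2\mathcal T_D(1+2hx_0)}\le\exp\big(-2D\operatorname{arsinh}\sqrt{hx_0}\big).$$

We have $2D\sqrt{hx_0}=\sqrt\lambda\,D^{3/4}(m+D)^{-1/4}\ge9^{-3/4}\Phi$ and $2D\ge2\Phi/9$. Since $\operatorname{arsinh}u\ge0.88\min(u,1)$, the bias is at most $e^{-\Phi/6}$. For $x<x_0$, we have $0<P(e^{-hx})\le1$, so the bias is at most $1/2$.

**Variance.** The zeros $y_i$ of $P$ lie in $(0,1)$ and increase as $x_0$ decreases to zero. Hence

$$\sum_j|w_j|=\prod_i\frac{1+y_i}{1-y_i}\le\mathcal T_D(3)\le6^D.$$

Also $Dh\le1/2$ and $m(Dh)^2\le D/4$. By Lemma 2, the standard deviation of $\hat\rho$ is at most $11\cdot8^DK^{-1/2}\le88K^{-1/4}$. As $\Phi\le L$, this proves the upper bound. Chebyshev's inequality gives the confidence interval.

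**Unknown floor.** We use Lepski's principle [13]. Let $I_0=[0,1]$. For integers $1\le j\le L$, let $I_j$ be centered on the estimator built for the floor at which $\Phi=j$, with half-width $e^{-j/6}+K^{-1/8}$. Report the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$.

Except with probability $CLK^{-1/4}$, every $I_j$ with $j\le\Phi$ contains $\bar\rho$. On that event, the error is at most the length of $I_{\lfloor\Phi\rfloor}$. The root mean squared error is thus at most $Ce^{-\Phi/6}+C\sqrt L\,K^{-1/8}\le Ce^{-\Phi/9}$.

### Lower bounds in Theorems 1 and 3

**Two priors.** Draw the neurons independently from a prior $p_+$ or $p_-$ supported on $x\ge x_0$. Let $P_\pm$ be the resulting laws of one neuron's data. For $f:[0,1]\to[0,1]$, any estimator $\hat f$ of $\bar f=K^{-1}\sum_kf(\rho_k)$ satisfies

$$2\sup\mathrm E|\hat f-\bar f|\ge\Big|\int f(\rho)\,d(p_+-p_-)\Big|-\mathrm{TV}(P_+^K,P_-^K).\tag{5}$$

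Indeed, we may clip $\hat f$ to $[0,1]$. Its two expectations then differ by at most the total variation distance, and each is within $\sup\mathrm E|\hat f-\bar f|$ of the corresponding prior mean. We call the first term on the right the gap. The second is at most $K\,\mathrm{TV}(P_+,P_-)$ and, by Pinsker's inequality, at most $\sqrt{K\chi^2(P_+\|P_-)}$.

**Matching moments.** Take $\sigma=1$, zero grand mean and $\delta_1=\sqrt\lambda$. Let the other coordinates of $\delta$ be uniform on a sphere of squared radius $y\in[0,B]$, so that $\rho=\lambda/(\lambda+y)$. Set

$$d=\lceil128^2L\rceil,\qquad B=\tfrac18\sqrt{d(m+d)}\ge16\Lambda\ge16\lambda.$$

Suppose two priors on $y$ share their first $d$ moments. Only the last $m-2$ coordinates of $X$ distinguish them. Write $P_\pm$ for the densities of these coordinates and $\phi$ for the standard normal density. The identity $\int\phi(\cdot-v)\phi(\cdot-v')/\phi=e^{v\cdot v'}$, averaged over the spheres, gives

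$$\int\frac{(P_+-P_-)^2}\phi=\sum_{j>d}\frac{\big(\int y^j\,d(p_+-p_-)\big)^2}{4^jj!\,(a_2)_j}\le\sum_{j>d}\Big(\frac{3e}{64}\Big)^j\le e^{-2d}.$$

We used $j!\ge(d/e)^j$ and $(a_2)_j\ge\max(a_2^j,j!/2^j)\ge((m+d)/12)^j$. Hence $\mathrm{TV}(P_+^K,P_-^K)\le Ke^{-d}$.

Let $E_d(\psi)$ be the error of best uniform approximation to a continuous $\psi$ on $[0,B]$ by polynomials of degree at most $d$. By duality, there are two priors with the same first $d$ moments whose means of $\psi$ differ by $2E_d(\psi)$ [6, 7].

**The mean.** For $\psi(y)=\lambda/(\lambda+y)$, Chebyshev's formula [14, §2.11] reads

$$2E_d(\psi)=\frac{\exp(-2d\operatorname{arsinh}\sqrt{\lambda/B})}{1+\lambda/B}\ge e^{-3d\sqrt{\lambda/B}}\ge\max(e^{-3d/4},e^{-C\Phi}).$$

Since $Ke^{-d}\le K^{-1}e^{-3d/4}$, Eq 5 completes the proof of Theorem 1.

**The distribution.** Let $\eta=\sqrt{\lambda B}/(4d)\le B/16$. Let $f$ equal 1 above $1/2$, equal 0 below $\lambda/(2\lambda+\eta)$, and be linear between. Its Lipschitz constant is $2+4\lambda/\eta\le C(1+\Phi)$.

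Suppose a polynomial $Q$ of degree at most $d$ is within $1/4$ of $\psi(y)=f(\lambda/(\lambda+y))$. Then it changes by at least $1/2$ on $[\lambda,\lambda+\eta]$. But Bernstein's inequality, applied to $Q-\frac12$, gives on that interval

$$|Q'(y)|\le\frac{3d}{4\sqrt{y(B-y)}}\le\frac d{\sqrt{\lambda B}},$$

which allows a change of only $1/4$. So $2E_d(\psi)\ge1/2$. Since $Ke^{-d}\le1/4$, Eq 5 with $\hat f=\int f\,d\hat\Pi$ yields $C(1+\Phi)R_{\mathrm{dist}}\ge1/8$.

### Upper bounds in Theorem 2

Let $\tau$ be large and $\gamma=\tau/(\tau+1)$. For $z\in[0,\gamma]$, we have $|g_z|\le(\tau+1)^a$ and $|A_z|\le C\tau^{a+1}$.

With known variance, these bounds and Eq 1 also hold for complex $z$ with $\operatorname{Re}(1/z)\ge1/\gamma$, integrating along the segment from 0 to $z$. On that segment, $\operatorname{Re}\frac y{1-y}\ge0$ and $|1-y|\ge1-\gamma$, so the calculation of the mean is unchanged.

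Let $\omega$ be a finite complex measure on the permitted $z$, with $F(x)=\int e^{-zx}\,d\omega(z)$ real and $F(-x_0)>0$. Give each neuron the score $\operatorname{Re}\int A_ze^{zx_0}\,d\omega(z)/F(-x_0)$. Its bias is $-(\rho-\frac12)F(x-x_0)/F(-x_0)$. Averaging over neurons gives

$$R\le\frac{\sup_{x\ge0}|F(x)|+C\tau^{a+1}\|\omega\|K^{-1/2}}{F(-x_0)}.\tag{6}$$

We use the standard fact that the modified Bessel functions $I_0(u)$ and $I_1(u)$ are asymptotic to $e^u/\sqrt{2\pi u}$.

**Known variance.** Take $\tau=L/2$, $z=1/w$ and

$$F(x)=\frac1{2\pi i}\int_{\operatorname{Re}w=1/\gamma}e^{\tau w-x/w}\frac{dw}{w^2}=\sum_{j\ge0}\frac{(-x)^j\tau^{j+1}}{j!(j+1)!}=\sqrt{\tau/x}\,J_1(2\sqrt{\tau x}).$$

Then $\|\omega\|\le e^{\tau+1}/2$, and $|F(x)|\le\tau$ for $x\ge0$. Also $F(-x_0)=\sqrt{\tau/x_0}\,I_1(2\sqrt{\tau x_0})$. Eq 6 gives $R\le L^Ce^{-\sqrt{\lambda L}}$.

**Unknown variance.** Take $\tau=L/\pi$, $z=\gamma\operatorname{sech}v$ and

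$$F(x)=\int_{-\infty}^\infty e^{-\gamma x\operatorname{sech}v}\,e^{i\tau v}\operatorname{sech}v\,dv .$$

Here $\|\omega\|\le\pi$. In the strip $|\operatorname{Im}v|<\pi/2$, $\operatorname{sech}v$ has positive real part, and $|\cosh v|\ge\cosh(\operatorname{Re}v)\cos(\operatorname{Im}v)$. Shifting the contour to $\operatorname{Im}v=\pi/2-1/\tau$ therefore gives $|F(x)|\le C\tau e^{-\pi\tau/2}$ for all $x\ge0$.

To bound $F(-x_0)$, put $c_j=\int e^{i\tau v}\operatorname{sech}^jv\,dv$. Two standard Fourier transforms and two integrations by parts give

$$c_1=\frac\pi{\cosh(\pi\tau/2)},\qquad c_2=\frac{\pi\tau}{\sinh(\pi\tau/2)},\qquad c_{j+2}=\frac{\tau^2+j^2}{j(j+1)}\,c_j.$$

By induction, $c_{j+1}\ge c_1\tau^j/j!$. Hence

$$F(-x_0)=\sum_{j\ge0}\frac{(\gamma x_0)^j}{j!}c_{j+1}\ge\pi e^{-\pi\tau/2}I_0(2\sqrt{\gamma\tau x_0}).$$

Since $K^{-1/2}=e^{-\pi\tau/2}$ and $\gamma\tau\ge\tau-1$, Eq 6 gives $R\le L^Ce^{-\sqrt{2\lambda L/\pi}}$.

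### Lower bound in Theorem 2 with known variance

Take $\sigma=1$, $\delta=(\sqrt\lambda,\xi,0,\dots,0)$ and $\tau=\sqrt L+2\sqrt\lambda$. Under $p_-$, let $\xi\sim N(0,\tau^2)$. Define

$$dp_+/dp_-=1+\tfrac12\big(\cos\tau\xi-e^{-\tau^4/2}\big).$$

Under $p_-$, the posterior of $\xi$ is normal with variance $\tau^2/(1+\tau^2)$. Averaging the last display over this posterior gives $|dP_+/dP_--1|\le e^{(1-\tau^2)/2}$. Thus $\mathrm{TV}(P_+^K,P_-^K)\le Ce^{-2\sqrt{\lambda L}}$.

Since $\rho=\lambda/(\lambda+\xi^2)=\frac{\sqrt\lambda}2\int e^{-\sqrt\lambda|w|+iw\xi}\,dw$, the gap for $f(\rho)=\rho$ is at least

$$\frac{\sqrt\lambda}4\int e^{-\sqrt\lambda|w|-\tau^2(w-\tau)^2/2}\,dw-e^{-\tau^4/2}\ge\frac{e^{-\sqrt{\lambda L}}}{C\sqrt L}$$

for large $K$. Eq 5 gives the claim.

### Lower bound in Theorem 2 with unknown variance

We construct two priors whose difference has a very small Laplace transform on $[0,1]$. We then show that this makes their data nearly indistinguishable.

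**An analytic function.** The map $v\mapsto\operatorname{sech}v$ takes the strip $|\operatorname{Im}v|<\pi/2$ onto the right half-plane and identifies only $v$ with $-v$. For large $\tau$, the formula

$$H(\operatorname{sech}v)=\frac{\cos\tau v}{\cosh(\pi\tau/2)}$$

therefore defines an analytic function on $\operatorname{Re}z>0$, real on the real axis. It has three properties.

(i) We have $|H|\le1$ and $|zH'(z)|\le C\tau$. The second bound follows from $|dv/dz|=|z|^{-1}|1-z^2|^{-1/2}$ when $|z-1|\ge1/2$, and from Cauchy's estimate otherwise.

(ii) For real $z>1$,

$$H(z)=\frac{\cosh(\tau\arccos(1/z))}{\cosh(\pi\tau/2)}\ge e^{-\tau\arcsin(1/z)}.$$

(iii) If $0<z<1$, $0<\eta\le1/2$ and $|\zeta-z|\le\eta z(1-z)$, then $|H(\zeta)|\le2e^{3\tau\eta-\pi\tau/2}$. Indeed, $v$ is real at $z$, and the formula for $|dv/dz|$ gives $|\operatorname{Im}v|\le3\eta$ on this disk.

**Removing the scale.** Set each neuron's grand mean to zero. Its data are then equivalent to $\sigma(X,V)$, where $V$ is a standard normal vector comprising the residuals and the sample grand mean. If necessary, give the estimator one more such coordinate, so that $V$ has odd dimension $2\beta-1$. This can only reduce the risk. Let

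$$U_i=\frac{T_i}{T_1+T_2+|V|^2/2},\qquad i=1,2.$$

Under both priors, give $\delta_1$ a random sign and the remaining coordinates of $\delta$ a uniform direction. The law of the direction of $(X,V)$ given $(U_1,U_2)$ is then the same under both.

Draw $\log\sigma$ independently and uniformly from $[-S,S]$. Replacing $\log\sigma+\log|(X,V)|$ by $\log\sigma$ changes the joint law of length and direction by at most $\mathrm E\min(1,|\log|(X,V)||/S)$ in total variation. Letting $S\to\infty$ at fixed $K$, we may apply Eq 5 to the laws of $(U_1,U_2)$ alone.

**The priors.** Put $G(z)=H(z)z^\beta/(1+z)^{\beta+2}$. By (i), $|G|+|G'|\le C\tau|1+z|^{-2}$. The Paley–Wiener theorem, applied to $G$ and $G'$, gives a real function $\Delta$ with

$$G(z)=\int_0^\infty e^{-zy}\Delta(y)\,dy,\qquad\|\Delta\|_1\le\|(1+y)\Delta\|_2\le M:=C\tau.$$

Moreover, $\int\Delta=G(0+)=0$. Set $x_1=x_0$ and $x_2=y$. Let $p_\pm$ have densities $\Delta_\pm/M$ on $y>0$, where $\Delta_\pm$ are the positive and negative parts, and place the remaining mass at $y=0$. The two atoms are equal, and each has mass at least $1/2$.

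**The gap.** Since $\rho=x_0/(x_0+y)$,

$$\int\rho\,d(p_+-p_-)=\frac{x_0}M\int_0^\infty e^{-x_0z}G(z)\,dz.$$

The integral over $(0,1)$ is $O(e^{-\pi\tau/2})$ by (iii), and the integrand is positive for $z>1$ by (ii). On the unit interval starting at $\sqrt{\tau/x_0}$, we have $x_0z+\tau\arcsin(1/z)\le2\sqrt{\tau x_0}+C$. So, for large $\tau$,

$$\text{gap}\ge\frac{e^{-2\sqrt{\tau x_0}}}{C\tau^2}.\tag{7}$$

**The likelihoods.** Given $(N_1,N_2)=(i,j)$, the pair $(U_1,U_2)$ is Dirichlet. Its density relative to the case $(0,0)$ is

$$u_1^iu_2^j\,\frac{(a_2+\beta)_{i+j}}{(1/2)_i(a_2)_j}=u_1^iu_2^j\,\frac{(a_2+j)_{\beta+i}}{(1/2)_i(a_2)_\beta}.$$

The operator $\mathcal D_l\psi(u)=u^{1-a_2}\frac{d^l}{du^l}\big[u^{a_2+l-1}\psi(u)\big]$ multiplies $u^j$ by $(a_2+j)_l$. Summing over the Poisson variables, the relative density given $y$ is

$$\ell_y=\frac{e^{-x_0}}{(a_2)_\beta}\sum_{i\ge0}\frac{(x_0u_1)^i}{i!\,(1/2)_i}\ \mathcal D_{\beta+i}\big[e^{-y(1-u)}\big]_{u=u_2}.\tag{8}$$

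Write $z=1-u_2\ge u_1$ and $\eta=\tau^{-1/2}$. Cauchy's estimate on the circle of radius $\eta u_2z$ about $u_2$ gives

$$|\mathcal D_l\psi(u_2)|\le2^{a_2}\,l!\,\Big(\frac2{\eta z}\Big)^l\max|\psi|,$$

with the maximum taken over that circle. Since $|e^{-y(1-u)}|\le1$ there, we may integrate Eq 8 against $\Delta$ term by term. This replaces $e^{-y(1-u)}$ by $G(1-u)$, whose modulus on the circle is at most $2(2z)^\beta e^{3\sqrt\tau-\pi\tau/2}$ by (iii). The negative powers of $z$ are absorbed by $z^\beta u_1^i$, leaving

$$\Big|\int\ell_y\Delta(y)\,dy\Big|\le C\eta^{-\beta}e^{3\sqrt\tau-\pi\tau/2}\sum_{i\ge0}\frac{(\beta+i)!}{i!\,(1/2)_i}\Big(\frac{2x_0}\eta\Big)^i\le e^{C\sqrt\tau-\pi\tau/2}$$

uniformly in $(u_1,u_2)$. The last step uses $(\beta+i)!/i!\le2^{\beta+i}\beta!$ and $(1/2)_i\ge i!/2^i$.

Because of the atom at zero, the relative density of $P_-$ is at least $\ell_0/2\ge e^{-x_0}/2$. Thus $\chi^2(P_+\|P_-)\le e^{C\sqrt\tau-\pi\tau}$.

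Choose $\tau=(L+C_1\sqrt L)/\pi$ with $C_1$ sufficiently large. For large $K$, $\sqrt{K\chi^2}$ is then less than half the bound in Eq 7. Since $2\sqrt{\tau x_0}=\sqrt{2\lambda L/\pi}+O(1)$, Eq 5 gives $R\ge L^{-C}e^{-\sqrt{2\lambda L/\pi}}$. This completes the proof of Theorem 2.

### Upper bound in Theorem 3

We may assume $L\ge9$, since otherwise Eq 3 is trivial. Let $\mathcal F$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at zero, so that $W_1(\Pi,\Pi')=\sup_{\mathcal F}|\int f\,d(\Pi-\Pi')|$.

We construct estimates $\hat M(f)$ for which $\mathrm E\sup_{\mathcal F}|\hat M(f)-\int f\,d\Pi|$ obeys the bound in Eq 3. This suffices. Choose $\hat\Pi$ to minimize $\sup_{\mathcal F}|\hat M(f)-\int f\,d\hat\Pi|$ over a finite $1/L$-net of distributions. Its $W_1$ error is at most twice the uniform error of $\hat M$, plus $1/L$. Terms of order $1/L$ are harmless because $\Phi_k\le L$.

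Set $\epsilon=1/(L^2\sqrt m)$ and split $f(\rho)$ into $f(\rho)(1-e^{-\epsilon x})$ and $f(\rho)e^{-\epsilon x}$. We estimate the population average of each part and add the results.

**High SNR part.** Let $\tilde\rho$ be $\hat r^2_{\mathrm{ER}}$ clipped to $[0,1]$. Its numerator and denominator in Eq 4 have means $x_1$ and $x$, and variances at most $2(a+x)$. If their deviations from these means are $e_1,e_2$, then $|\tilde\rho-\rho|\le2(|e_1|+|e_2|)/x$. Using this and Lemma 1,

$$\mathrm E(\tilde\rho-\rho)^2\le C\min(1,\sqrt m/x),\qquad\mathrm E(1-g_\epsilon)^2\le2\epsilon x+C/L^2.$$

The Cauchy–Schwarz inequality gives $\mathrm E|(\tilde\rho-\rho)(1-g_\epsilon)|\le C/L$.

Estimate this part by the population average of $f(\tilde\rho)(1-g_\epsilon)$. Replacing $\tilde\rho$ by $\rho$ costs $C/L$ in expectation, uniformly in $f$. Writing $f(\rho)=\int_0^\rho f'$, the remaining uniform error has expectation at most

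$$\int_0^1\mathrm E\Big|\frac1K\sum_k\mathbf 1\{\rho_k>v\}\big(g^{(k)}_\epsilon-\mathrm Eg^{(k)}_\epsilon\big)\Big|\,dv\le CK^{-1/2}.$$

**Low SNR part: approximation.** Keep $D,h$ from Eq 2, so that $D\asymp L$ and $h\asymp1/\Lambda$. Let $h_r=2^{-r}h$ for $0\le r\le r_*=\lceil3\log_2L\rceil$. With $\theta(u)=\min(1,(2-u)_+)$, put

$$\theta_0(x)=\theta(hx),\qquad\theta_r(x)=\theta(h_rx)-\theta(2h_rx)\quad(r\ge1).$$

These functions sum to $\theta(h_{r_*}x)$, which equals 1 for $x\le L/\epsilon$. So, up to an error $e^{-L}$, it suffices to estimate the sum of the functions $F_r=f(\rho)e^{-\epsilon x}\theta_r(x)$.

Regard $F_r$ as a function on the torus $[-\pi,\pi]^2$ through $e^{-h_rx_i}=\cos^2(\varphi_i/2)$. It is bounded by 1, even in each coordinate, and supported on $h_rx\le2$. There $h_rx\asymp|\varphi|^2$ and $|\partial(h_rx_i)/\partial\varphi_i|\le C|\varphi|$. Each factor of $F_r$ has gradient at most $C/x$ in $(x_1,x_2)$. Therefore $|\nabla_\varphi F_r|\le C/|\varphi|$, and

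$$|F_r(\varphi+\xi)-F_r(\varphi)|\le C\min(1,|\xi|/|\varphi|).$$

For $r\ge1$, the support lies in $1/2\le h_rx\le2$, so $F_r$ is also $C$-Lipschitz.

Convolve $F_r$ in each coordinate with a Jackson kernel, an even nonnegative trigonometric polynomial of degree at most $D$ with integral 1 and second moment at most $C/D^2$ [14]. At neuron $k$, the resulting errors are as follows.

- For $r=0$, the error is at most $C\min(1,1/(D|\varphi|))\le C/(1+\Phi_k)$, because $|\varphi|^2\ge\min(1,hx)/C$.
- For the at most five $r\ge1$ with $1/4\le h_rx\le4$, it is at most $C/D$.
- For every other $r$, the point $\varphi$ is bounded away from the support by an absolute constant. Chebyshev's inequality bounds the error by $C/D^2$.

The total is at most $C/(1+\Phi_k)$.

**Low SNR part: estimation.** Each smoothed function is a combination of $\cos(i\varphi_1)\cos(j\varphi_2)$, $0\le i,j\le D$, with coefficients at most 4 in magnitude. Since $\cos(i\varphi_1)=\mathcal T_i(2e^{-h_rx_1}-1)$, each such product is a polynomial in $e^{-h_rx_1}$ and $e^{-h_rx_2}$ whose absolute coefficients sum to at most $36^D$.

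Estimate the population average of each monomial $e^{-h_r(ix_1+jx_2)}$ by that of $g_{ih_r,jh_r}$. By Lemma 1, this is unbiased with standard deviation at most $\sqrt3\,e^{D/4}K^{-1/2}$. These statistics do not depend on $f$, so the uniform error has expectation at most

$$C(r_*+1)D^2(36e^{1/4})^DK^{-1/2}\le C/L,$$

because $36e^{1/4}<e^4$ and $D\le L/9+1$. This proves Eq 3 and completes the proof of Theorem 3.

### Correlated neurons

The upper bounds use independence between neurons only to bound variances of sums $\sum_k\psi_k$, where $\psi_k$ depends on the data of neuron $k$. Expand $\psi_k$ in orthonormal Hermite polynomials of that neuron's standardized noise, with coefficients $c_{k\alpha}$. Then

$$\operatorname{Var}\sum_k\psi_k=\sum_{\alpha\ne0}\sum_{k,l}c_{k\alpha}c_{l\alpha}(\Sigma_{kl})^{|\alpha|}\le\kappa\sum_k\operatorname{Var}\psi_k.$$

The inequality holds because, by the Schur product theorem, positive integer entrywise powers of a correlation matrix do not increase its largest eigenvalue. Every upper bound therefore goes through with effective size $K/\kappa$.
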